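# Prediction rules for exchangeable trees related to the Ghirlanda–Guerra identities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an exchangeable symmetric array of real random variables in which, given the first $n$ rows and columns, the next entry of a row either repeats an earlier entry of that row or is drawn from a fixed distribution $\nu$ with no atoms. The probabilities of these alternatives may depend in any way on what has been seen. The Ghirlanda–Guerra identities are the case of equal weights $1/n$. We determine all ultrametric arrays of this kind. Each is obtained from a random recursive hypertree, whose law depends only on the sizes of its blocks, by giving the blocks independent tags with law $\nu$. The prediction rule is explicit, the law of one row determines that of the array, and every unbounded Laplace exponent supplies an example. For these ultrametric arrays the probability of a new value never exceeds $1/n$, and equality at $n=2$ forces all the Ghirlanda–Guerra identities. For Gram arrays with a rule of the above form, the bound $1/n$ is equivalent to ultrametricity.

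*Keywords:* Exchangeable array; Prediction rule; Species sampling; Ultrametricity; Recursive tree

## 1. Introduction

Few exchangeable arrays come with a formula for the conditional law of a new entry. The best known example arises in the theory of spin glasses. Let $R=(R_{ij},\,i\ne j)$ be a symmetric array of real random variables which is *exchangeable*, meaning that its law is unchanged when a finite permutation is applied to both indices. Let $\mathscr F_n$ be generated by the $R_{ij}$ with $i,j\le n$. The identities of Ghirlanda and Guerra (1998) state that for $n=1,2,\dots$

$$\mathbb P(R_{1,n+1}\in\cdot\mid\mathscr F_n)=\frac1n\sum_{j=2}^n1(R_{1j}\in\cdot)+\frac1n\,\nu(\cdot).\tag{1}$$

Thus each row follows the urn scheme of Blackwell and MacQueen (1973). Call $R$ a *Gram array* if it becomes non-negative definite when ones are put on the diagonal. Panchenko (2013a) proved that a Gram array subject to (1) is *ultrametric*, that is

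$$R_{ij}\ge\min(R_{ik},R_{jk})\quad\text{a.s. for distinct }i,j,k.\tag{2}$$

Its law is then determined by $\nu$, and is described by the cascades of Ruelle (1987), or equivalently by the coalescent of Bolthausen and Sznitman (1998). See Panchenko (2013b, Chapter 2).

We ask which arrays remain if only the form of (1) is kept:

$$\mathbb P(R_{1,n+1}\in\cdot\mid\mathscr F_n)=\sum_{j=2}^n r_{j,n}1(R_{1j}\in\cdot)+q_n\,\nu(\cdot),\tag{3}$$

where the $r_{j,n}$ and $q_n$ are arbitrary non-negative $\mathscr F_n$-measurable weights. Throughout, $\nu$ is a *diffuse* probability measure on the line, so $q_n$ is the conditional probability that a new value appears in the first row. By exchangeability, every row has a rule of the same form.

For sequences, this question was answered by Hansen and Pitman (2000). The distinct values are i.i.d. tags, independent of the partition that they generate, and the weights depend only on that partition. An ultrametric array describes a tree along whose paths the values increase, so the values cannot in general be independent of the tree. Our main result shows that independence is restored by passing to a different combinatorial object.

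A *recursive hypertree* $H$ is a partition of $\{2,3,\dots\}$ into *blocks*, together with a choice for each block $B$ of a *parent* in $\{1,\dots,\min B-1\}$. Let $H_n$ be its restriction to $[n]:=\{1,\dots,n\}$. Given a real tag $U_B$ for each block, define an array recursively as follows. Put $b_1=-\infty$. If $i$ lies in the block $B$ with parent $\pi$, put

$$b_i=\max(U_B,b_\pi),\qquad R_{ij}=\min(b_i,R_{\pi j})\quad\text{for }j<i,\tag{4}$$

where $R_{\pi\pi}:=+\infty$. In words, the lineage of $i$ leaves that of its parent at height $b_i$.

Suppose that $H$ is random, and that for each $n\ge2$ and each hypertree $h$ on $[n]$, with block sizes $\boldsymbol m=(m_1,\dots,m_k)$,

$$\mathbb P(H_n=h)=g(\boldsymbol m)\tag{5}$$

for a symmetric function $g$. Write $|\boldsymbol m|=\sum_jm_j=n-1$, and let $\boldsymbol m^{j+}$ be $\boldsymbol m$ with $m_j$ increased by one. The index $n+1$ can join one of $k$ blocks, or start a block with one of $n$ parents. So (5) is consistent as $n$ varies if and only if

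$$g(1)=1\quad\text{and}\quad g(\boldsymbol m)=\sum_{j=1}^kg(\boldsymbol m^{j+})+(|\boldsymbol m|+1)\,g(\boldsymbol m,1)\quad\text{for all }\boldsymbol m.\tag{6}$$

The following theorem is proved in Section 2.

**Theorem 1.** *Let $\nu$ be diffuse. An array is exchangeable, ultrametric and subject to a rule of the form* (3) *if and only if it has the law of the array* (4), *where $H$ satisfies* (5) *and the tags are i.i.d. with law $\nu$, independent of $H$. The function $g$ is uniquely determined by the law of the array, and every non-negative symmetric solution of* (6) *occurs.*

When all blocks are singletons, $H$ is the uniform random recursive tree, and (4) is the construction of the Bolthausen–Sznitman coalescent due to Goldschmidt and Martin (2005). As in that case, exchangeability is not apparent from the construction. See Dong et al. (2006) for related uses of recursive trees.

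We next describe the weights in (3), then consider Gram arrays not assumed to be ultrametric, and finally locate (1) within the whole class.

Since $R_{12}$ has the diffuse law $\nu$, nothing is lost by replacing $R_{ij}$ with $\nu(-\infty,R_{ij}]$. So suppose for the moment that $\nu$ is uniform on $(0,1)$. An ultrametric array on $[n]$ is then the same as a tree $T$ with its root at height $0$ and its leaves $1,\dots,n$ at height $1$. The entry $R_{ij}$ is the height at which the paths from the root to $i$ and $j$ separate. Call the edge at the root the *stem*. If the branch point $v$ has height $x_v$ and $m_v+1$ children, then $\sum_vm_v=n-1$, and the total length of $T$ is

$$\ell(T)=1+\sum_vm_v(1-x_v).\tag{7}$$

Densities of trees will refer to counting measure on leaf-labelled shapes times Lebesgue measure on the heights. Write $T+a$ for the tree obtained by joining a new leaf $n+1$ to the point $a$ of $T$.

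Let $\xi_1,\xi_2,\dots$ be commuting variables, and let $D$ be the derivation with $D\xi_m=\xi_{m+1}$. Define polynomials

$$z_1(x)=\xi_1,\qquad z_{m+1}(x)=Dz_m(x)+mx\,\xi_1z_m(x),\qquad Z_T=\prod_vz_{m_v}(x_v).\tag{8}$$

For instance $z_2(x)=\xi_2+x\xi_1^2$ and $z_3(x)=\xi_3+4x\xi_1\xi_2+2x^2\xi_1^3$. Note that $z_m(0)=\xi_m$, and put $u_m=z_m(1)$. Let $g[\,\cdot\,]$ be the linear functional which fixes constants and sends $\xi_{m_1}\cdots\xi_{m_k}$ to $g(\boldsymbol m)$.

**Theorem 2.** *Let $R$ and $g$ be as in Theorem* 1, *with $\nu$ uniform on $(0,1)$, and let $T_n$ be the tree of the first $n$ indices.*

(a) *The density of $T_n$ at $T$ is $g[Z_T]$.*

(b) *Given $T_n=T$, the next leaf joins the branch point $v$ with probability $g[Z_{T+v}]/g[Z_T]$. It joins the edges with the constant density*

$$q_n=\frac{g[\xi_1Z_T]}{g[Z_T]}\le\frac1n.\tag{9}$$

(c) *The first row is a species sampling sequence in the sense of Pitman* (1996), *with exchangeable partition probability function* (EPPF)

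$$p(\boldsymbol m)=g[u_{m_1}\cdots u_{m_k}].\tag{10}$$

*The function $p$ determines $g$, hence the law of the whole array.*

So $q_n$ is the same for all rows, and depends on the tree only through $n$ and the heights and degrees of its non-binary branch points. By (9), the mean number of distinct values among $N$ entries of a row is at most $1+\frac12+\dots+\frac1N$. In particular, no species sampling sequence with power-law growth can be a row of such an array.

The bound in (9) has a converse.

**Theorem 3.** *Let $R$ be an exchangeable Gram array subject to a rule of the form* (3), *with $\nu$ diffuse. The following are equivalent:*

(i) *$R$ is ultrametric;*

(ii) *$q_n\le1/n$ almost surely for every $n$;*

(iii) *$q_n\le c_n$ almost surely for some constants $c_n$ with $\limsup nc_n\le1$.*

*The Gram arrays with these properties are exactly the arrays of Theorem* 1 *with $\nu$ concentrated on $[0,1]$.*

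The step from (iii) to (i) adapts the duplication argument of Panchenko (2013a). The other assertions rest on Theorems 1 and 2.

The next result shows that the Ghirlanda–Guerra identities are extremal. It also identifies the arrays for which Hansen and Pitman's conclusion about the weights survives.

**Corollary 4.** *Let $R$ be as in Theorem* 1.

(a) *$\mathbb P(R_{12}=R_{13})\ge\frac12$, with equality if and only if* (1) *holds for all $n$.*

(b) *Every $q_n$ is almost surely a function of the partition of pairs generated by $(R_{ij})_{i<j\le n}$ if and only if, for some $0\le\theta\le1$, rule* (3) *holds with*

$$r_{j,n}=\frac1{n-1+\theta},\qquad q_n=\frac{\theta}{n-1+\theta}\qquad(n\ge2).\tag{11}$$

For $0<\theta\le1$, the function corresponding to (11) is

$$g_\theta(\boldsymbol m)=\frac{\theta^k(1-\theta)^{N-k}\prod_j(m_j-1)!}{\theta(\theta+1)\cdots(\theta+N-1)},\qquad N=|\boldsymbol m|.\tag{12}$$

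These arrays are built from nested two-parameter partitions, as in Pitman (1999). The limit $g_0$ gives a single block and a constant array. The class in Theorem 1 is much larger than the class of mixtures of these known examples.

**Example 1.** *Trees derived from subordinators.* Let $\phi$ be the Laplace exponent of a subordinator, with $\phi(0)=0$ and $\phi(\infty)=\infty$. Put $\phi_m=(-1)^{m-1}\phi^{(m)}\ge0$ and

$$\lambda(t)=\int_0^te^{\phi(s)}\,ds,\qquad \eta(t)=\lambda(t)e^{-\phi(t)}.$$

With $N=|\boldsymbol m|$, define

$$g(\boldsymbol m)=\int_0^\infty\frac{\eta(t)^{N-1}}{(N-1)!}\,e^{-\phi(t)}\prod_j\phi_{m_j}(t)\,dt.\tag{13}$$

Then $g(1)=1$. Since $\eta'=1-\phi_1\eta$, the derivative of $\eta^Ne^{-\phi}\prod_j\phi_{m_j}/N!$ is the difference between the integrands on the two sides of (6). This function vanishes at $0$ and $\infty$, because $\eta(t)\le t$ and $t^m\phi_m(t)\le m!\,\phi(t)$. By induction on $N$, the integrals are finite and (6) holds.

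The rows can be identified too. Define $\psi$ by $\psi(\lambda(t))=\phi(t)$, and put $\psi_m=(-1)^{m-1}\psi^{(m)}$. The substitution $\xi_m\mapsto\phi_m(t)$ turns $D$ into $-d/dt$, so by (8) it turns $u_m$ into $e^{m\phi(t)}\psi_m(\lambda(t))$. Hence (10) becomes

$$p(\boldsymbol m)=\int_0^\infty\frac{\lambda^{N-1}}{(N-1)!}\,e^{-\psi(\lambda)}\prod_j\psi_{m_j}(\lambda)\,d\lambda,$$

which is the EPPF of a normalized subordinator with exponent $\psi$ (Pitman, 2003).

The choice $\phi(t)=t$ gives (1), and $\phi(t)=c\log(1+t)$ gives (11) with $\theta=c/(1+c)$. For $\phi(t)=t^\alpha$ with $0<\alpha<1$, formula (13) gives $g(3,1)/g(2,2)=(2-\alpha)/(1-\alpha)$. Every mixture of the $g_\theta$ has $g(3,1)=2g(2,2)$. So these laws are all different, and none is such a mixture.

**Example 2.** *The constant in Theorem* 3(iii) *is sharp.* Let $\theta>1$. Partition the indices by the Blackwell–MacQueen scheme with parameter $\theta-1$, and give the classes independent uniform angles. Within the classes use independent ultrametric arrays satisfying (1), with entries uniform on $(\frac12,1)$. Between two classes let $R_{ij}$ be half the cosine of the difference of their angles.

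This is a Gram array, being the sum of a cosine kernel and a non-negative ultrametric block-diagonal array. Conditioning on the class of $n+1$ gives (3) with the weights (11) and a diffuse $\nu$, so $nq_n\to\theta$. But three indices from different classes almost surely violate (2).

We do not classify the Gram arrays which violate the bound $1/n$, and we do not treat measures $\nu$ with atoms.

## 2. Proof of Theorems 1 and 2

The construction (4) commutes with non-decreasing maps of the tags, so suppose throughout this section that $\nu$ is uniform on $(0,1)$. We first show that every EPPF has a possibly signed extension to trees. We then show that an actual array must agree with the extension of its own first row.

For a real symmetric solution $g$ of (6), not assumed non-negative, put $f_g(T)=g[Z_T]$.

**Lemma 5.** (i) *The function $f_g$ is unchanged by relabelling leaves. The value $f_g(T+a)$ is the same for all points $a$ interior to edges of $T$, and for any such $a$*

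$$f_g(T)=\sum_vf_g(T+v)+\ell(T)f_g(T+a).\tag{14}$$

(ii) *Fix a partition of $\{2,\dots,n\}$ with class sizes $m_1,\dots,m_k$, and distinct heights $y_1,\dots,y_k$. The integral of $f_g$ over the trees whose first row equals $y_j$ on the $j$th class, for each $j$, is $g[u_{m_1}\cdots u_{m_k}]$.*

(iii) *For each EPPF $p$, exactly one real symmetric solution of* (6) *satisfies* (10).

**Proof.** Give $\xi_m$ degree $m$, so that $z_m(x)$ is homogeneous of degree $m$. Let $\partial$ be the derivation with $\partial\xi_m=\xi_{m+1}+m\xi_1\xi_m$. Then $\partial A=DA+N\xi_1A$ for $A$ homogeneous of degree $N$, and (6) is equivalent to

$$g[A]=g[\partial A+\xi_1A]\quad\text{for all polynomials }A.\tag{15}$$

By (8), $\partial z_m(x)=z_{m+1}(x)+m(1-x)\xi_1z_m(x)$. So any product $Z=\prod_vz_{m_v}(x_v)$ satisfies

$$\partial Z=\sum_vZ^{v+}+\Big(\sum_vm_v(1-x_v)\Big)\xi_1Z,\tag{16}$$

where $Z^{v+}$ is obtained by increasing $m_v$ by one. For $a$ interior to an edge, $Z_{T+a}=\xi_1Z_T$. Now (i) follows from (7), (15) and (16).

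A tree as in (ii) is specified by choosing, separately for each $j$, a forest on the $j$th class which hangs from the path of leaf $1$ at height $y_j$. The polynomial $Z_T$ has one factor for each forest, namely the product over its branch points, including the one on the path of $1$. Let $S_m(y)$ be the integral of this factor over forests with $m$ leaves hanging at height $y$. Then $S_1(y)=\xi_1$.

A forest with $m+1$ leaves arises uniquely by joining the last leaf to a branch point or an edge of a forest with $m$ leaves. The total length of those edges is $\sum_vm_v(1-x_v)$. So (16) gives $S_{m+1}(y)=\partial S_m(y)$. Since also $u_1=\xi_1$ and $u_{m+1}=\partial u_m$, we have $S_m(y)=u_m$. This proves (ii).

Finally, $u_m$ is $\xi_m$ plus a polynomial in $\xi_1,\dots,\xi_{m-1}$. So the monomials in the $u_m$ form a basis, and (10) defines a unique functional. In this basis (15) reads

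$$p(1)=1,\qquad p(\boldsymbol m)=\sum_jp(\boldsymbol m^{j+})+p(\boldsymbol m,1),$$

which is the addition rule for an EPPF. $\square$

Now let $R$ be exchangeable, ultrametric and subject to (3). Conditioning (3) on the first row alone gives a rule of the same form for the exchangeable sequence $R_{12},R_{13},\dots$. By Hansen and Pitman (2000, Lemma 5), the distinct values of such a sequence, in order of appearance, are i.i.d. with law $\nu$ and independent of its partition. Let $p$ be the EPPF of that partition, and let $g$ correspond to $p$ by Lemma 5(iii).

**Lemma 6.** *For every $n$, the tree $T_n$ has density $f_g$.*

**Proof.** Let $a$ be the point at which leaf $n+1$ joins $T_n$. The entry $R_{i,n+1}$ is new in row $i$ exactly when $a$ is interior to an edge on the path from the root to $i$. It is then the height of $a$. By (3) for row $i$, the conditional law of $a$ therefore has constant density on the edges of that path. All these paths contain the stem, which has positive length, so the constant is $q_n$ for every $i$.

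It follows by induction that $T_n$ has a density $f$, and that $f$ has all the properties in Lemma 5(i) almost everywhere. By the result of Hansen and Pitman just quoted, the integral of $f$ described in Lemma 5(ii) is $p(\boldsymbol m)$ for almost all $y_1,\dots,y_k$. So $\Delta:=f-f_g$ has the properties in Lemma 5(i), and the corresponding integrals of $\Delta$ vanish. All equalities below hold for almost all heights.

We show that $\Delta=0$ by induction on the number $n$ of leaves, the case $n=1$ being trivial. For fixed $n$, use downward induction on the number $k\le n-1$ of branch points. Thus suppose that $\Delta$ vanishes on trees with $n-1$ leaves, and on trees with $n$ leaves and more than $k$ branch points. If $T'$ has $n-1$ leaves and $k$ branch points, then (14) reduces to

$$\sum_v\Delta(T'+v)=0.\tag{17}$$

Let $T$ have $n$ leaves and $k$ branch points. Call a branch point a *fork* if at least two of its children are branch points. Let $s(T)$ be the number of branch points which are strict descendants of a fork. We use a further induction on $s(T)$.

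If $s(T)=0$, the branch points lie on a single path, which after relabelling is the path of leaf $1$. Every other tree with the same first row has more than $k$ branch points. The integral of $\Delta$ over trees with this row is therefore $\Delta(T)$, so $\Delta(T)=0$.

If $s(T)>0$, some branch point $w$ counted by $s(T)$ has only leaves as children. Relabel so that $n$ is one of them, and let $T'$ be $T$ with leaf $n$ removed. We finish by induction on $m_w$, which takes the place of Hansen and Pitman's induction on the size of a class.

If $m_w=1$, then $T=T'+a$ with $a$ interior to an edge. So $\Delta(T)=\Delta(T'+a')$ for $a'$ in the stem of $T'$. The tree $T'+a'$ has $k$ branch points and a smaller value of $s$, since $w$ has been removed and the new branch point is neither a fork nor a descendant of one. Hence $\Delta(T)=0$.

If $m_w\ge2$, then $T=T'+w$ appears in (17). Each of the other trees in (17) has the same value of $s$. In each of them $w$ still has only leaves as children, and has one child fewer than in $T$. Those terms vanish by the induction on $m_w$, and so does $\Delta(T)$. $\square$

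**Lemma 7.** *Let $g$ be a non-negative symmetric solution of* (6). *The array constructed by* (4) *and* (5) *with independent uniform tags is ultrametric, and its tree $T_n$ has density $f_g$.*

**Proof.** Here we may put $b_1=0$. By (4), leaf $i$ is added by attaching a segment, running from height $b_i$ to height $1$, to the path of its parent. So the array is ultrametric. These segments, without their base points, partition the tree apart from its root. A branch point $v$ is the base of exactly $m_v$ of them. All members of a block have the same base, and we say that the block *belongs* to that branch point.

Take a separate copy $\xi^v_1,\xi^v_2,\dots$ of the variables for each branch point $v$. Consider a hypertree $h$ on $[n]$ and an assignment $B\mapsto v(B)$ of its blocks to the branch points of $T$. Multiply $\prod_B\xi^{v(B)}_{\#B}$ by the density, given $H_n=h$, of obtaining $T$ with this assignment. Let $W_T$ be the sum of these terms over all $h$ and all assignments. We claim that the densities exist, and that $W_T$ is the product over $v$ of $z_{m_v}(x_v)$ in the variables $\xi^v$.

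This is trivial for $n=1$. The index $n+1$ can be added in three ways.

1. It joins a block belonging to $v$. The new tree is $T+v$, and these choices together contribute $D^vW_T$, where $D^v$ acts on the variables $\xi^v$.
2. It starts a block with parent $\pi$ and a tag below $b_\pi$. Such a tag has probability $b_\pi$, and the new leaf joins the base of the segment of $\pi$. The contribution to $W_{T+v}$ is $m_vx_v\xi^v_1W_T$.
3. It starts a block with parent $\pi$ and a tag above $b_\pi$. The new leaf joins the segment of $\pi$, with unit density. Each point $a$ interior to an edge lies on exactly one segment, so $W_{T+a}=\xi^a_1W_T$.

The claim now follows from (8). Averaging over $h$ by (5) amounts to dropping the superscripts and applying $g[\,\cdot\,]$. $\square$

To complete the proof of the theorems, let $R$ and $g$ be as in Lemma 6. On each shape, $f_g$ is a polynomial in the heights which is non-negative almost everywhere. Choose a shape whose numbers $m_v$ are $m_1,\dots,m_k$, and let all the heights tend to $0$. The limit of $f_g$ is $g(\boldsymbol m)$. So $g$ is non-negative, and is determined by the law of $R$. By Lemma 7, $R$ has the representation in Theorem 1.

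Conversely, let $g$ be any non-negative symmetric solution of (6). The density in Lemma 7 does not depend on the labelling, so the array is exchangeable. Taking ratios of densities gives the transition probabilities in Theorem 2(b). A leaf joining an edge of the path of $1$ produces a new entry in the first row, with constant density $q_n$ on $(0,1)$. Any other attachment repeats an old entry. So (3) holds.

Finally, $Z_T$ is homogeneous of degree $n-1$, and both $Z_T$ and $DZ_T$ have non-negative coefficients. By (15),

$$g[Z_T]=g[DZ_T]+n\,g[\xi_1Z_T]\ge n\,g[\xi_1Z_T].$$

This is the bound in (9). Theorem 2(c) follows from parts (ii) and (iii) of Lemma 5. $\square$

## 3. Proof of Theorem 3

Theorem 2 shows that (i) implies (ii), and (ii) obviously implies (iii). Assume (iii), where we may take $c_n\le1$. The following lemma has the role of the duplication theorem in Panchenko (2013a). The invariance principle used there depends on the exact weights in (1), so we count isolated indices instead.

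**Lemma 8.** *Suppose $\nu(t,\infty)<1$. Let $A$ be a measurable set of arrays on $[n]$ which has positive probability, and on which $R_{jn}\le t$ for all $j<n$. Then for every $m$, with positive probability there are $m$ indices $i\ge n$ such that the array on $(1,\dots,n-1,i)$ lies in $A$ for each of them, and all entries between them are at most $t$.*

**Proof.** Put $y=\nu(t,\infty)$. For $n\le i\le N$, let $E_i$ be the event that the array on $(1,\dots,n-1,i)$ lies in $A$ and that $R_{ij}\le t$ for all $j\in[N]\setminus\{i\}$. As long as a row has no entry above $t$, it can acquire one only as a new value. So (3) gives

$$\mathbb P(E_n)\ge\mathbb P(A)\prod_{j=n}^{N-1}(1-yc_j).$$

By exchangeability, the expected number of the $E_i$ which occur is $(N-n+1)\mathbb P(E_n)$. This tends to infinity, because $y<1$ and $\limsup jc_j\le1$. So for large $N$, at least $m$ of the $E_i$ occur with positive probability. $\square$

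The rest is Panchenko's barycentre argument. If (2) fails, the support of $(R_{12},R_{13},R_{23})$ contains a point $(a,b,c)$ with $a<b\le c$. Fix $\varepsilon>0$ and put $t=c+\varepsilon$. Then $\nu(t,\infty)<1$, since $c$ is in the support of $\nu$.

Apply Lemma 8 to the index $3$, and then, after relabelling the enlarged configuration, to the index $2$. With positive probability there are disjoint sets $I$ and $J$ of $m$ indices each, such that all entries within $I$ and within $J$ are at most $t$, and

$$|R_{1j}-a|<\varepsilon,\quad|R_{1i}-b|<\varepsilon,\quad|R_{ij}-c|<\varepsilon\qquad(i\in I,\ j\in J).$$

Represent these entries as inner products of unit vectors $\sigma_i$, and let $\sigma_I$ and $\sigma_J$ be the averages over $I$ and $J$. Then

$$b-a-2\varepsilon\le\langle\sigma_1,\sigma_I-\sigma_J\rangle\le\|\sigma_I-\sigma_J\|\le(4/m+4\varepsilon)^{1/2}.$$

This is false for small $\varepsilon$ and large $m$, which proves (i).

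If $\nu(-\infty,t]>0$ for some $t<0$, then Lemma 8 with $n=1$ gives arbitrarily many unit vectors with mutual inner products at most $t$. That is impossible, so $\nu$ is concentrated on $[0,1]$. Conversely, an ultrametric array with entries in $[0,1]$ and unit diagonal equals $\int_0^11(R_{ij}>t)\,dt$. Each integrand is the matrix of an equivalence relation, so the array is a Gram array. $\square$

## 4. Proof of Corollary 4

We first check that $g_\theta$ gives (11). This is clear for $\theta=0$. For $\theta>0$, formula (12) satisfies (6) because $N(1-\theta)+(N+1)\theta=N+\theta$. Let $\chi$ be the substitution $\xi_m\mapsto\theta(1-\theta)^{m-1}(m-1)!$. For $A$ homogeneous of degree $N$,

$$g_\theta[A]=\frac{\chi(A)}{\theta(\theta+1)\cdots(\theta+N-1)},\qquad\chi(\partial A)=N\chi(A).$$

Since $\chi(\xi_1)=\theta$, formula (9) gives the stated $q_n$. A value which occurs $d$ times in the first row corresponds to a forest with $d$ leaves, as in Lemma 5. It is repeated when the new leaf joins that forest or the point from which it hangs. By (16), summing over these attachments applies $\partial$ to a factor of $Z_T$ of degree $d$. So the value is repeated with probability $d/(n-1+\theta)$, as required.

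Note next that, by (6) and symmetry, $g$ cannot increase when a part is enlarged or a new part is added.

For (a), formula (10) gives $\mathbb P(R_{12}\ne R_{13})=g(1,1)$, while $g(2)+2g(1,1)=1$. This proves the inequality. Equality means that $g(2)=0$, so $g$ vanishes unless all parts equal $1$. Then (6) forces $g=g_1$, which gives (1). Conversely, (1) gives equality.

For (b), sufficiency is obvious. Suppose that each $q_n$ is a function of the partition of pairs. Distinct branch points almost surely have distinct heights, so $q_n$ is a function of the shape of $T_n$. For each shape there is therefore a constant $q$ with

$$g[\xi_1Z_T]=q\,g[Z_T].\tag{18}$$

This holds for almost all admissible heights, hence as an identity of polynomials in the $x_v$.

Write $1^N$ for a sequence of $N$ ones. The coefficient of $\prod_vx_v^{m_v-1}$ in $Z_T$ is $\xi_1^{n-1}\prod_v(m_v-1)!$. So if $g(1^{n-1})>0$, then $q$ equals $\kappa_n:=g(1^n)/g(1^{n-1})$ for every shape. Setting all $x_v=0$ in (18) then gives

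$$g(\boldsymbol m,1)=\kappa_n\,g(\boldsymbol m)\quad\text{whenever }|\boldsymbol m|=n-1.\tag{19}$$

If $g(1,1)=0$, then $g=g_0$. Otherwise define $\theta\in(0,1]$ by $g(2)/g(1,1)=(1-\theta)/\theta$. Suppose that $g(1^N)>0$. Repeated use of (19) gives $g(2,1^{N-1})=\frac{1-\theta}{\theta}\,g(1^{N+1})$. Now (6) at $1^N$ reads

$$g(1^N)=\frac{N+\theta}{\theta}\,g(1^{N+1}).$$

By induction, (19) holds for all $n\ge2$, with $\kappa_n=\theta/(n-1+\theta)$.

These values determine $g$, by induction on $|\boldsymbol m|$ and then on the smallest part of $\boldsymbol m$. If the smallest part is $1$, use (19). Otherwise lower that part by one and apply (6) to the resulting sequence. This expresses $g(\boldsymbol m)$ through a value of smaller size and values of the same size with a smaller least part. Since $g_\theta$ satisfies the same equations, $g=g_\theta$. $\square$
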